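# A forbidden tree can make node deletion almost as hard as hitting set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deleting a node set of minimum weight from a graph so that no subgraph isomorphic to a fixed tree T on k nodes remains. The hitting set heuristic has ratio k, and Fujito obtained k − 1 for stars. Ratios O(log k) have since been found for stars and paths. We show that the ratio k − 1 is attainable for every tree with k ≥ 5, and that for trees in general it is optimal up to an additive constant, assuming the Unique Games Conjecture and P ≠ NP. Namely, for every k ≥ 27 there is a tree for which no ratio below k − 22 is then possible. Assuming only P ≠ NP, and on unweighted graphs, we rule out ratios below k − 2√k − 5 for certain trees of diameter 4, and below k/3 − 1 for certain trees of maximum degree 3.

## 1. Introduction

In the node-deletion problem for a graph property π we are given a graph with nonnegative node weights, and we look for a lightest node set whose removal leaves a graph satisfying π. Lewis and Yannakakis [11] proved it NP-hard for every nontrivial hereditary property. We write ND(H) for the problem in which π is "no subgraph is isomorphic to H", where H is a fixed connected graph on k nodes. The subgraphs need not be induced.

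Every minimal forbidden graph for this property has k nodes, so the hitting set heuristic approximates ND(H) with ratio k [6, Proposition 5]. Fujito showed that the structure of the forbidden graphs can be used to do better. His example is the property "degree at most b", which forbids the star on k = b + 2 nodes. For b ≥ 1 his local ratio algorithm has ratio k − 1 [6, Theorem 6]. This suggests the following question:

> Does the ratio k − 1 extend from stars to all trees, and how far below it can one go?

### 1.1. Known results on approximability with a forbidden subgraph

For stars the ratio was later reduced to O(log k) [12], which is the right order unless P = NP (see [7]). Lee [10] obtained O(log k) for paths as well, and Camby et al. [4] obtained ratio 3 for the path on four nodes. For an arbitrary tree, Brüstle et al. [3] achieved k − 1/2.

Strong lower bounds are known when H is 2-connected. Guruswami and Lee [7] ruled out k − 1 − ε unless NP ⊆ BPP. This becomes k − ε under the Unique Games Conjecture (UGC) [3, 7], and Karthik and Minzer [8] have removed the need for that conjecture when k ≥ 4.

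These reductions place copies of H on the edges of a hypergraph, and 2-connectivity keeps parts of different copies from combining into a new one. Trees offer no such protection. To our knowledge, the best lower bound for any tree has been the logarithmic one for stars. This leaves open the possibility that all trees admit ratio O(log k).

### 1.2. Our results and outline of the paper

We show that no improvement of that kind exists for trees in general. Our main result, Theorem 11, gives for every k ≥ 27 a tree T on k nodes such that, under the UGC, the weighted problem ND(T) is NP-hard to approximate within k − 22 − ε. When k ≡ 3 (mod 4) the bound is k − 19 − ε. On the other hand, the ratio k − 1 is attainable for every tree with k ≥ 5 (Theorem 5).

The table collects our bounds. Each lower bound holds for some trees of the stated kind, under the UGC and up to an arbitrary ε > 0. Each upper bound holds for all such trees, with arbitrary weights.

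| Trees on k nodes | Lower bound | Hard instances | Upper bound |
|---|---|---|---|
| arbitrary, k ≥ 27 | k − 22 | weighted | k − 1 |
| diameter 4, k ≥ 16 | k − 2√k − 4 | unweighted | k − 1 |
| diameter 3, k even and large | k/2 | unweighted | k/2 + 3 |
| maximum degree Δ ≥ 3, infinitely many k | (1 − 2/Δ)k | unweighted | k − 1 |

The last three lower bounds hold without the UGC if they are decreased by one. A proof of the UGC has recently been announced [13]; we nevertheless indicate where the conjecture is used.

Section 2 fixes notation, and Section 3 proves the upper bounds. Section 4 gives a generic reduction for unweighted graphs. The main construction is presented in Section 5, and its key lemma is proved in Section 6. Section 7 contains final remarks.

## 2. Notation and definitions

Throughout, T is a fixed tree on k nodes, and running times are polynomial for fixed T. A *copy* of T is a subgraph isomorphic to T. A node set X of a graph G is *T-free* if the induced subgraph G[X] contains no copy. A *solution* is a node set whose complement is T-free, and opt(G) is the least weight of a solution. We write N(u) for the set of neighbors of u, d(u) for its degree, and w(X) for the total weight of X. The length of a path is its number of edges.

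A *double star* with degrees a and b, where 2 ≤ a ≤ b, consists of two adjacent *centers* of degrees a and b, together with leaves. It has k = a + b nodes. The double stars are exactly the trees of diameter 3.

A hypergraph is *r-uniform* if every edge has r nodes. A *cover* is a node set meeting every edge, and τ(B) is the least size of a cover of B. We use the following known results.

**Proposition 1.** *Suppose that either*

(i) *r ≥ 3 and γ = r − 1 (Dinur et al. [5]), or*

(ii) *r ≥ 2, γ = r, and the UGC holds (Khot and Regev [9]).*

*Then for every δ > 0 there is a polynomial time map from SAT formulas to r-uniform hypergraphs B such that τ(B) ≤ (1/γ + δ)|V(B)| if the formula is satisfiable, and τ(B) ≥ (1 − δ)|V(B)| otherwise.*

## 3. Upper bounds based on local ratio approximation

Call a nonnegative weight function w̄ on G an *α-slice* if w̄(V(G)) ≤ α and w̄(S) ≥ 1 for every solution S. We use the local ratio principle [2, 6] in the following form.

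**Lemma 2.** *Suppose a polynomial time procedure, given any weighted graph, returns either an α-slice or a solution within α times the optimum. Then ND(T) can be approximated with ratio α.*

**Proof.** Run the procedure on the subgraph induced by the nodes of positive weight. If it returns a slice, subtract the largest multiple of it that keeps the weights nonnegative, and repeat. Each subtraction brings a new node to weight zero. Thus we eventually obtain a solution for the residual weights w′. Let S consist of this solution and all nodes of residual weight zero.

We have w = w′ + Σ cᵢw̄ᵢ with cᵢ ≥ 0. An optimal solution S\* of G restricts to a solution of every induced subgraph. Hence w′(S) ≤ αw′(S\*), and w̄ᵢ(S) ≤ α ≤ αw̄ᵢ(S\*) for each i. Summing gives w(S) ≤ αw(S\*). □

The next lemma is a case of [3, Theorem 8], which adapts an argument of Aharoni, Holzman and Krivelevich [1].

**Lemma 3.** *Given a partition of V(G) into at most k T-free sets, a solution of weight at most (k − 1)opt(G) can be found in polynomial time.*

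**Proof.** Discard the nodes lying in no copy. Let x minimize Σ w(u)x(u) subject to x ≥ 0 and x(U) ≥ 1 for the node set U of every copy, and let L be the minimum. We find a solution of weight at most (k − 1)L, by induction on the number of nodes.

If x(u) ≥ 1/(k − 1) for some u, take u and recurse on G − u, whose program has value at most L − w(u)x(u). Otherwise every x(u) is positive, since u lies in a copy. Complementary slackness then gives w(V(G)) = kL, and we take all classes of the partition except the heaviest. □

Brüstle et al. [3] obtain their slices by attaching a spare branch to a copy of T. We follow this idea, with a different partition that supplies two spare paths.

**Lemma 4.** *Let k ≥ 5. In polynomial time one can find either a partition of V(G) into at most five T-free sets or a (k − 1)-slice.*

**Proof.** For j = 1, …, 4 in turn, let Iⱼ be a maximal T-free subset of the nodes not yet used. Let Y be the set of remaining nodes. If Y is T-free we are done. Otherwise fix a copy in G[Y] and identify it with T.

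Let ρ be the radius of T. Every node of T starts a path of length ρ in T, and no path of T is longer than 2ρ. If u ∉ I₁ ∪ … ∪ Iⱼ, then by maximality Iⱼ ∪ {u} contains a copy through u. So u starts a path of length ρ whose other nodes lie in Iⱼ.

Applying this twice, each node of Y starts a path of length 2ρ that runs through I₂ and then I₁. It starts another that runs through I₄ and then I₃. We can therefore attach two new pendant paths, each of any length up to 2ρ, at any two nodes of T, equal or not.

A *leg* at a node t is a component of T − t that is a path with an end adjacent to t. Its size is its number of nodes. In each of the following cases, nodes of T not mentioned get weight 1, and nodes outside T and the attached legs get weight 0.

*Case 1: T is a path.* Its third node has legs of sizes 2 and k − 3 ≥ 2. Attach another leg of size k − 3 there, and give weight 1/2 to the nodes of all three legs. The total weight is k − 1. A set of weight less than 1 contains at most one weighted node, which lies on a leg. The other two legs still yield a copy.

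*Case 2: T has exactly one node of degree at least 3.* Choose three legs at this node, of sizes p ≤ q ≤ r, and attach two more of size r. Give weight 1/3 to the nodes of these five legs. The total weight is k − 2(p + q)/3 < k − 1. A set of weight less than 1 contains no node of weight 1 and meets at most two of the five legs. Any three of them can accommodate legs of sizes p, q and r.

*Case 3: T has at least two nodes of degree at least 3.* The smallest subtree containing all such nodes has two leaves t and t′, and each of them has at least two legs in T. At t choose legs of sizes p ≤ q, attach another of size q, and give weight 1/2 to the nodes of these three legs. This lowers the total weight by p/2 ≥ 1/2. Doing the same at t′ brings the total to at most k − 1. As in Case 1, deleting a set of weight less than 1 leaves a copy. □

Lemmas 2–4 give the following theorem at once. The trees on three or four nodes are treated in [4, 6].

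**Theorem 5.** *For every tree T on k ≥ 5 nodes, ND(T) can be approximated with ratio k − 1.*

For double stars a smaller ratio is possible. We shall see in the next section that it is nearly tight when a is large enough.

**Theorem 6.** *If T is a double star with degrees a ≤ b, then ND(T) can be approximated with ratio max{a + 3, 8 ln k + 13}.*

**Proof.** We give a procedure as in Lemma 2. Suppose first that some edge uv has d(u) ≥ a and d(v) ≥ 2k. Give weight 1 to u, v and a − 1 further neighbors of u. Give weight 1/(b − 1) to 2b − 3 neighbors of v not chosen so far. The total is less than a + 3. A set of weight less than 1 misses all nodes of the first group and at least b − 1 of the second, so it is not a solution. This is an (a + 3)-slice.

Suppose now that there is no such edge. Every node of a copy is adjacent to a node of degree at least a. So after discarding the nodes lying in no copy, all degrees are less than 2k.

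Consider an ordered pair p = (u, v) whose nodes are the centers of degrees a and b, respectively, of some copy. By Hall's theorem, such a copy survives the deletion of S exactly when S leaves

- both nodes of {u, v},
- at least a − 1 nodes of N(u) − {v},
- at least b − 1 nodes of N(v) − {u}, and
- at least k − 2 nodes of (N(u) ∪ N(v)) − {u, v}.

Thus S is a solution if and only if, for each p, it meets one of four requirements of the form |S ∩ A(p,i)| ≥ r(p,i). A linear relaxation is to minimize Σ w(v)x(v) over x, z ≥ 0 subject to

$$\sum_{i=1}^4 z(p,i)=1,\qquad \sum_{v\in A(p,i)}\min\{x(v),z(p,i)\}\ \ge\ r(p,i)\,z(p,i)$$

for all p and i. Solve it. For each p keep one requirement with z(p,i) ≥ 1/4, and denote it by |S ∩ A(p)| ≥ r(p). The vector x′ = min{1, 4x} satisfies the kept requirements fractionally, at cost at most 4 opt(G). Each node lies in at most 8k² of the sets A(p).

We finish with the greedy algorithm for set multicover and its standard analysis (cf. [14]). Let n(v) count the unsatisfied requirements whose set contains v. Repeatedly pick an unpicked node with n(v) > 0 of least *price* w(v)/n(v), and charge this price to each of those requirements. Prices never decrease.

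For v ∈ A(p), let c(p,v) be the price in the step at which v is picked or p becomes satisfied, whichever is earlier. The charges to p are the r(p) smallest of the numbers c(p,v), so their sum is at most Σᵥ x′(v)c(p,v).

For fixed v, list its requirements from the latest such step to the earliest. At the step of the ith one, v is available and n(v) ≥ i, so c(p,v) ≤ w(v)/i. The total cost is therefore at most

$$(1+\ln 8k^2)\sum_v w(v)x'(v)\ \le\ (8\ln k+13)\,\mathrm{opt}(G).\qquad\square$$

## 4. Generic reduction for unweighted graphs

Let Φ be an independent set of f nodes of T, and let B be an f-uniform hypergraph. We construct a graph G(Φ, B) as follows. Start with the nodes of B, which we call *shared*. For each edge e add a copy Tₑ of T, identifying its nodes in Φ with the nodes of e. All other nodes of Tₑ are new, and we call them *private*.

Placing copies on hyperedges is the approach of [7], but here only a part of each copy is shared. Call Φ *faithful* if, for every B, every cover of B is a solution in G(Φ, B).

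**Lemma 7.** *If Φ is faithful and all weights are 1, then opt(G(Φ, B)) = τ(B).*

**Proof.** The inequality opt ≤ τ(B) holds by definition. Conversely, a solution meets every Tₑ. Replacing each of its private nodes by a node of the corresponding edge e gives a cover that is no larger. □

**Lemma 8.** *The set Φ is faithful in each of the following cases.*

(i) *T is a double star with degrees a ≤ b, and Φ is the set of neighbors of a center of degree a.*

(ii) *For some d, the nodes of T of degree at least d induce a subtree C with at least two nodes. The greatest distance of a node from C is h ≥ 2, and Φ is the set of nodes at distance h from C.*

**Proof.** (i) After a cover is deleted, every private node has degree less than a. Every edge has a private end. So no edge joins two nodes of degree at least a, and no copy remains.

(ii) Let Cₑ be the copy of C in Tₑ. Private nodes have the same degree in G(Φ, B) as in T. Since h ≥ 2, all neighbors of a shared node are private nodes of degree less than d.

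In any embedding of T, the image of C is connected, has at least two nodes, and consists of nodes of degree at least d. It therefore contains no shared node, and so it lies in a single Cₑ.

The image of T now lies within distance h of Cₑ. A path from Cₑ can leave Tₑ only after reaching a shared node, which takes h steps. Hence the image is contained in V(Tₑ), and it equals V(Tₑ) because both have k nodes. In particular it contains e, so every cover meets it. □

**Theorem 9.** *In each of the following cases, and for every ε > 0, unweighted ND(T) is NP-hard to approximate within f − 1 − ε. Under the UGC it is NP-hard to approximate within f − ε.*

(i) *T is a double star with degrees 3 ≤ a ≤ b, and f = a.*

(ii) *T is a suitable tree of diameter 4 on any given number k ≥ 16 of nodes, and f = k − 2⌊√k⌋ − 4.*

(iii) *T is one of infinitely many suitable trees of any given maximum degree Δ ≥ 3, and f is its number of leaves, which is at least (1 − 2/Δ)k.*

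**Proof.** By Proposition 1 and Lemma 7 it suffices to exhibit a faithful set of size f ≥ 3. Case (i) is Lemma 8(i).

For (ii) let q = ⌊√k⌋, so that 4 ≤ f ≤ q² − 4. Take a root with q + 2 children. Attach q + 1 leaves to the first child, and distribute f leaves among the other children, at most q to each. The tree has 2q + 4 + f = k nodes. Lemma 8(ii) applies with d = q + 2 and h = 2, where C consists of the root and its first child.

For (iii) take a path C on s ≥ 2 nodes, and raise the degree of each of its nodes to Δ by adding new neighbors. There are m = (Δ − 2)s + 2 of these. Attach Δ − 2 leaves to each of them. Lemma 8(ii) applies with d = Δ and h = 2. Here f = (Δ − 2)m and k = s + (Δ − 1)m ≤ Δm. □

In particular, assume the UGC and P ≠ NP. Then the infimum of the attainable ratios for a double star with a ≥ 8 ln k + 10 lies between a and a + 3.

## 5. Trees within a constant of the hitting set ratio

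In Theorem 9(ii), about √k leaves serve only to give one node a recognizably large degree. To lose only a constant we must put almost every leaf to use. We do this by composing two covering problems, and we exclude unwanted copies by a parity argument.

Let k ≥ 27, and write k = 4D + 19 + j with D ≥ 2 and 0 ≤ j ≤ 3.

*The tree Tₖ.* Start with a node c and four paths leaving it, of lengths 3, 3, 6 and 6. The far end of each path is called a *tip*. Attach D leaves to every tip and j leaves to c. The tree has 1 + 18 + 4D + j = k nodes. An *arm* is a component of Tₖ − c that contains a tip. It is *short* or *long* according as its tip is at distance 3 or 6 from c. A tip has D + 1 neighbors, all in its own arm.

Let A be a 4-uniform hypergraph and B a D-uniform hypergraph. The graph G(A, B) is made of two kinds of parts.

*Clusters.* For each node u of A take a separate copy of the incidence graph of B. It has a *variable* for each node of B and a *check* for each edge of B, and a check is adjacent to the D variables of its edge. This bipartite graph is the *cluster* of u. Add one more node, the *hub* of u, and join it to all checks of the cluster. The hub is not counted as a part of the cluster.

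*Connectors.* For each edge of A add a new node, called a *junction*. Join it to the four hubs of that edge by new paths of lengths 2, 2, 5 and 5, in any order. Attach j new leaves to the junction.

Variables have weight 1. All other nodes have weight |V(A)||V(B)| + 1.

Let S be a set of variables. Call a node u of A *blocked* if the members of S in its cluster form a cover of B. The following lemma is proved in Section 6.

**Lemma 10.** *A set S of variables is a solution of ND(Tₖ) in G(A, B) if and only if the blocked nodes form a cover of A.*

**Theorem 11.** *Assume the UGC. For every k ≥ 27 and ε > 0, the weighted problem ND(Tₖ) is NP-hard to approximate within*

$$4\left\lfloor \frac{k-19}{4}\right\rfloor-\varepsilon .$$

*This is at least k − 22 − ε, and it equals k − 19 − ε when k ≡ 3 (mod 4).*

**Proof.** By Lemma 10 the set of all variables is a solution. It is lighter than any single node of another kind, so an optimal solution consists of variables. Such a solution must block at least τ(A) nodes, at a cost of at least τ(B) each, and both bounds can be attained together. Hence

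$$\mathrm{opt}(G(A,B))=\tau(A)\,\tau(B).$$

Apply Proposition 1(ii) twice to the same formula, with r = 4 to obtain A and with r = D to obtain B. Put N = |V(A)||V(B)|. If the formula is satisfiable, the optimum is at most (1/4 + δ)(1/D + δ)N. Otherwise it is at least (1 − δ)²N. The quotient of these two bounds tends to 4D as δ tends to 0. □

## 6. Proof of Lemma 10

Write G = G(A, B). Suppose first that some edge of A has no blocked node. Each of its four clusters then contains a check none of whose variables is in S. Take the connector of this edge, extend each of its four paths from the hub to such a check, and add the D variables of each check. The result is a copy of Tₖ in G − S.

Conversely, let φ be an embedding of Tₖ in G − S. We show that some edge of A has no blocked node. Two facts will be used.

(a) A cluster is joined to the rest of G only through its hub.

(b) If an arm is mapped entirely into a cluster, then its tip is not mapped to a check.

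Fact (a) holds by construction. For (b), note that the tip has D + 1 neighbors in its arm, whereas a check has only D neighbors in its cluster.

Since c has degree at least 4, its image is a node of a cluster, a hub, or a junction. We treat the three cases separately.

### 6.1. The image of c lies in a cluster

At most one arm uses the hub of this cluster. By (a), at least three arms are mapped entirely into the cluster, and among them are a short arm and a long arm. Their tips are reached from φ(c) by paths of lengths 3 and 6 inside the cluster. The cluster is bipartite, with the checks forming one side, so one of these tips is mapped to a check. This contradicts (b).

### 6.2. The image of c is a hub

Consider a short arm. If its first node is mapped into the cluster of this hub, then so is the whole arm, by (a). Its first three nodes are mapped to a check, a variable and a check. The third of them is the tip, which contradicts (b).

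Otherwise the arm starts along a path of a connector. If that path has length 5, the tip is mapped to one of its inner nodes. If it has length 2, the tip is mapped to a neighbor of the junction. In both cases the image of the tip has degree at most 2. This is impossible, since the tip has degree D + 1 ≥ 3.

### 6.3. The image of c is a junction

An arm cannot start at a leaf of G, so the four arms follow the four paths of this connector. A short arm cannot follow a path of length 5, since its tip would be mapped to a node of degree 2. Hence the short arms follow the paths of length 2, and the long arms follow those of length 5.

In every arm, the node preceding the tip is thus mapped to a hub. The tip is mapped to a neighbor of this hub whose degree in G − S is at least D + 1 ≥ 3. The neighbors of a hub on connectors have degree 2, so the image of the tip is a check. A check has degree exactly D + 1 in G, so none of its variables is in S.

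It follows that none of the four nodes in the corresponding edge of A is blocked. □

## 7. Concluding remarks

We have seen that the ratio k − 1, proved in [6] for stars, holds for all trees on k ≥ 5 nodes. Assuming the UGC and P ≠ NP, it cannot be lowered by more than 18 as a bound valid for all large trees. This applies to every polynomial time algorithm, and hence to every choice of weight scheme in the generic algorithm of [6].

The exact additive constant remains undetermined. Our proof of Theorem 11 also needs weights, since in an unweighted graph a whole cluster could be neutralized by deleting its hub. For unweighted graphs we have only shown, under the same assumptions, that the saving over k for the hardest tree lies between 1 and 2√k + 4. Does that saving grow with k?

## References

[1] R. Aharoni, R. Holzman, M. Krivelevich, On a theorem of Lovász on covers in r-partite hypergraphs, Combinatorica 16 (1996) 149–174.

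[2] R. Bar-Yehuda, S. Even, A local-ratio theorem for approximating the weighted vertex cover problem, Ann. Discrete Math. 25 (1985) 27–46.

[3] N. Brüstle, T. Elbaz, H. Hatami, O. Kocer, B. Ma, Approximation algorithms for hitting subgraphs, arXiv:2011.14450.

[4] E. Camby, J. Cardinal, M. Chapelle, S. Fiorini, G. Joret, A primal-dual 3-approximation algorithm for hitting 4-vertex paths, 2014.

[5] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[6] T. Fujito, A unified approximation algorithm for node-deletion problems, Discrete Appl. Math. 86 (1998) 213–231.

[7] V. Guruswami, E. Lee, Inapproximability of H-transversal/packing, SIAM J. Discrete Math. 31 (2017) 1552–1571.

[8] Karthik C. S., D. Minzer, Improved multilayered PCPs and hypergraph vertex cover, arXiv:2609.06775.

[9] S. Khot, O. Regev, Vertex cover might be hard to approximate to within 2 − ε, J. Comput. System Sci. 74 (2008) 335–349.

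[10] E. Lee, Partitioning a graph into small pieces with applications to path transversal, Math. Program. 177 (2019) 1–19.

[11] J.M. Lewis, M. Yannakakis, The node-deletion problem for hereditary properties is NP-complete, J. Comput. System Sci. 20 (1980) 219–230.

[12] M. Okun, A. Barak, A new approach for approximating node deletion problems, Inform. Process. Lett. 88 (2003) 231–236.

[13] OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.

[14] S. Rajagopalan, V.V. Vazirani, Primal-dual RNC approximation algorithms for set cover and covering integer programs, SIAM J. Comput. 28 (1998) 525–540.
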